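# A SHORT PROOF OF THE ONE-THIRD THEOREM FOR PRIZE-COLLECTING STEINER FORESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every basic feasible solution of the cut relaxation of prize-collecting Steiner forest, with at least one terminal pair, has a coordinate of value at least 1/3. This theorem of Hajiaghayi yields an iterative rounding 3-approximation. We give a short self-contained proof that holds the penalty variables fixed and contracts one minimal tight set. It uses no laminar family and no token distribution, and it gives the sharper bound $2\max_e x_e+\max_p z_p\ge 1$. A separate example shows that the one-third property can fail for connectivity requirement two once edges have been fixed to 1.

## FIELD OF THE RESULT

This note concerns linear programming methods for network design, and in particular the extreme points of the cut relaxation when a connection may be abandoned for a penalty.

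## BACKGROUND OF THE RESULT

A carrier that must link certain pairs of cities can build its own routes or lease service for some of the pairs. The Prize-Collecting Steiner Forest (PCSF) problem models this choice. The input is an undirected graph $G=(V,E)$ with costs $c_e\ge0$, and a list $\mathcal P$ of vertex pairs with penalties $\pi_p\ge0$. One seeks an edge set that minimizes its cost plus the penalties of the pairs it leaves disconnected.

Bienstock, Goemans, Simchi-Levi and Williamson [*A note on the prize collecting traveling salesman problem*, Math. Programming 59 (1993), 413–420] obtained factor 3 in the rooted case by threshold rounding. For general pairs, Hajiaghayi and Jain [*The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema*, SODA 2006, 631–640] obtained factors 3 and 2.54. Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi [*2-approximation for prize-collecting Steiner forest*, arXiv:2309.05172] reached factor 2. These rounding and combinatorial arguments do not bound the coordinates of a basic solution.

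For network design without penalties, Jain [*A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica 21 (2001), 39–60] proved that every nonzero basic solution has a coordinate of at least 1/2. Shorter counting arguments are due to Nagarajan, Ravi and Singh [*Simpler analysis of LP extreme points for traveling salesman and survivable network design problems*, Oper. Res. Lett. 38 (2010), 156–160] and to Chekuri and Rukkanchanunt [*A note on the survivable network design problem*, arXiv:1608.02515]. Both start from a laminar basis and use the integrality of the requirements. They therefore do not apply as they stand to the fractional requirements that penalties create.

The one-third theorem for PCSF is Theorem 1 of Hajiaghayi [*Designing minimum total cost networks using iterative rounding approximation methods*, U.S. Patent 8,238,251 B2 (2012)]. It was published by Hajiaghayi and Nasri [*Prize-collecting Steiner networks via iterative rounding*, LATIN 2010, 515–526], who also showed that 1/3 cannot be increased. Könemann, Olver, Pashkovich, Ravi, Swamy and Vygen [*On the integrality gap of the prize-collecting Steiner forest LP*, arXiv:1706.06565] showed that it cannot be increased even in the rooted case.

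The patent's proof uncrosses constraints indexed by a set and a pair, in five cases, and extracts a laminar basis. It then distributes tokens through a long case analysis on the number of children of a set and the sizes of their cuts. We know of no simpler earlier proof.

## BRIEF SUMMARY OF THE RESULT

We prove the theorem by showing that, if all coordinates are below 1/3, the edge variables alone can be perturbed in two opposite directions.

Take a minimal tight set $R$ with at least two vertices. Some terminal in $R$ has weighted degree at least the weight of the whole cut around $R$. Summing degrees then shows that $R$ contains at least as many edges as tight single vertices. Contracting $R$ therefore removes at least as many unknowns as independent equations, and induction finishes the proof.

Several ingredients are classical.

- Theorem 4 below is Jain's uncrossing step combined with the weak supermodularity of proper functions, due to Goemans, Goldberg, Plotkin, Shmoys, Tardos and Williamson [*Improved approximation algorithms for network design problems*, SODA 1994, 223–232]. We include the usual proof.
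- Contracting one side of a minimum cut goes back to Gomory and Hu [*Multi-terminal network flows*, J. SIAM 9 (1961), 551–570].
- Comparing the edges inside a tight set with its tight subsets occurs in Boyd and Pulleyblank [*Optimizing over the subtour polytope of the travelling salesman problem*, Math. Programming 49, 163–187] and in the two counting papers above.
- The passage from the theorem to the approximation ratio is Jain's, as adapted in the patent.

To our knowledge, the new points are that the penalty variables need never move, and that the degree of one terminal replaces integrality in the count.

## DETAILED DESCRIPTION OF THE METHOD

Graphs are finite and loopless, and may have parallel edges. Each pair consists of two distinct vertices, and pairs may repeat. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We say that $S$ *separates* a pair if it contains exactly one of its vertices. For $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$. The relaxation is

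$$
\begin{aligned}
\mathrm{OPT}=\min\ &\sum_{e\in E}c_ex_e+\sum_{p\in\mathcal P}\pi_pz_p\\
\text{subject to }\ &x(\delta(S))+z_p\ge1\quad\text{whenever $S$ separates $p$},\\
&x,z\ge0 .
\end{aligned}
\tag{LP 1}
$$

A basic feasible solution is an extreme point of the feasible region. The patent's method repeats the following steps while a pair remains.

1. Find an optimal basic solution $(x,z)$ of LP 1.
2. Buy the edges with $x_e\ge1/3$ and pay the penalties of the pairs with $z_p\ge1/3$.
3. Contract the bought edges and delete loops. Discard the paid pairs and the pairs whose two vertices have merged.

Contracting an edge has the same effect on the constraints as fixing its variable to 1. The residual program is thus LP 1 for a smaller instance, and we call its value $\mathrm{OPT}_{res}$.

## APPENDIX

### Proof of the Approximation Guarantee

**Theorem 1.** *If $\mathcal P\neq\emptyset$, every basic feasible solution $(x,z)$ of LP 1 has $x_e\ge1/3$ for some edge $e$ or $z_p\ge1/3$ for some pair $p$. More precisely,*

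$$2\max_e x_e+\max_p z_p\ge1,$$

*where a maximum over no edges is 0.*

**Theorem 2.** *If one round spends $C$ on edges and penalties, then $C\le3(\mathrm{OPT}-\mathrm{OPT}_{res})$.*

*Proof.* Every cut of the contracted graph is a cut of $G$ with the same edges. Hence the surviving coordinates of $(x,z)$ are feasible for the residual program. The selected coordinates do not survive, and they contribute at least $C/3$ to $\mathrm{OPT}$. ∎

**Corollary 3.** *For nonnegative rational costs and penalties, the method is a polynomial-time 3-approximation algorithm for PCSF.*

*Proof.* By Theorem 1 each round removes an edge or a pair, so there are at most $|E|+|\mathcal P|$ rounds. At the end every pair is connected or paid for. Summing Theorem 2 over the rounds bounds the total expense by $3\,\mathrm{OPT}$, and $\mathrm{OPT}$ is at most the cost of an optimal network.

Minimum cut computations separate over LP 1. Given polynomial-time separation, the ellipsoid method finds an optimal extreme point in polynomial time [Grötschel, Lovász and Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988]. ∎

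### Proof of Theorem 1

We first work without penalties. Let every edge have a weight $x_e>0$ and every pair a real demand $\rho_p>0$. Let $f(S)$ be the largest demand of a pair separated by $S$, or 0 if there is none. The definition gives

$$f(V-S)=f(S),\qquad f(S\cup T)\le\max\{f(S),f(T)\}.\tag{1}$$

Assume that $x(\delta(S))\ge f(S)$ for all $S$, and call $S$ *tight* if $x(\delta(S))=f(S)>0$. Let $\chi(S)\in\mathbb R^E$ be the incidence vector of $\delta(S)$. Complementing $S$ changes neither tightness nor $\chi(S)$. Theorems 4 and 5 refer to this setting.

**Theorem 4.** *Let $A$ and $R$ be tight. After replacing $A$ by $V-A$ if necessary, $A\cap R$ and $A\cup R$ are tight and*

$$\chi(A)+\chi(R)=\chi(A\cap R)+\chi(A\cup R).$$

*Proof.* Consider the four sets $A-R$, $R-A$, $A\cap R$ and $V-(A\cup R)$. Complementing $A$ exchanges the first two with the last two. So we may assume that the least of their $f$-values occurs at one of the first two, and by symmetry at $A-R$. Applying (1) to

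$$A=(A-R)\cup(A\cap R),\qquad V-R=(A-R)\cup\bigl(V-(A\cup R)\bigr)$$

gives $0<f(A)\le f(A\cap R)$ and $0<f(R)\le f(A\cup R)$. Hence

$$x(\delta(A))+x(\delta(R))\le f(A\cap R)+f(A\cup R)\le x(\delta(A\cap R))+x(\delta(A\cup R)).$$

On the other hand, the vector $\chi(A)+\chi(R)-\chi(A\cap R)-\chi(A\cup R)$ equals 2 on edges between $A-R$ and $R-A$, and 0 elsewhere. Since $x>0$, this vector must vanish, and both displayed inequalities are equalities. ∎

**Theorem 5.** *Suppose that $E\ne\emptyset$ and that, for some $\beta$, all weights are less than $\beta$ and all demands are at least $2\beta$. Then the vectors $\chi(S)$ of the tight sets span a space of dimension less than $|E|$.*

*Proof.* We use induction on $|V|$. An isolated vertex belongs to no pair, since demands are positive, so we may delete all isolated vertices. We may also assume that a tight set exists. If $|V|=2$, the dimension is 1, while $x(E)\ge2\beta$ forces $|E|\ge3$.

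Let $|V|\ge3$. A tight set or its complement has at least two vertices. Choose $R$ inclusion-minimal among the tight sets with at least two vertices. Let $F$ be the set of edges with both ends in $R$, and let $k$ be the number of tight singletons in $R$.

*Counting.* The set $R$ separates a pair of demand $x(\delta(R))$. If $s$ is the vertex of that pair in $R$, then $x(\delta(s))\ge x(\delta(R))$. Therefore

$$2x(F)=\sum_{v\in R}x(\delta(v))-x(\delta(R))\ \ge\sum_{v\in R-s}x(\delta(v))\ \ge\ 2\beta(k-1).$$

The sum over $R-s$ is positive, because $|R|\ge2$ and no vertex is isolated. So $F\ne\emptyset$, which gives $x(F)<\beta|F|$. It follows that $|F|>k-1$, that is, $|F|\ge k$.

*Contracting.* Contract $R$ to one vertex, and delete $F$ and the pairs inside $R$. Every set that contains $R$ or avoids $R$ keeps its cut and its $f$-value, and the edges of $\delta(R)\neq\emptyset$ survive. So the induction hypothesis applies. It shows that the vectors $\chi(S)$ of the tight sets $S\supseteq R$ span a space of dimension less than $|E|-|F|$.

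Now let $A$ be any tight set. By Theorem 4, after complementing $A$ if necessary,

$$\chi(A)=\chi(A\cap R)+\chi(A\cup R)-\chi(R).$$

Here $A\cup R$ and $R$ are tight sets containing $R$. By minimality, the tight set $A\cap R$ is either $R$ or one of the $k$ tight singletons. The total dimension is therefore less than $|E|-|F|+k\le|E|$. ∎

*Proof of Theorem 1.* Suppose that $(x,z)$ is feasible and $2\max_ex_e+\max_pz_p<1$. Put

$$\beta=\tfrac12\bigl(1-\max_pz_p\bigr),\qquad \rho_p=1-z_p.$$

Then $x_e<\beta$ for all $e$, and $\rho_p\ge2\beta>0$ for all $p$. Since $\mathcal P\ne\emptyset$, the support of $x$ is nonempty.

Apply Theorem 5 to the graph formed by this support. It gives a nonzero vector $d$, vanishing outside the support, with $d(\delta(S))=0$ for every tight $S$. If a constraint $x(\delta(S))+z_p\ge1$ holds with equality, then $S$ is tight, because $\rho_p\le f(S)\le x(\delta(S))=\rho_p$. Hence both points $(x\pm\varepsilon d,z)$ are feasible for small $\varepsilon>0$, and $(x,z)$ is not basic. ∎

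The inequality in Theorem 1 is attained. For each integer $k\ge4$, Claim 7 of Könemann et al. gives an extreme point with $\max_ex_e=2/k$ and $\max_pz_p=1-4/k$.

### Higher Connectivity

This last part is not needed for the results above. The patent's description also states, without a proof, that the threshold 1/3 works when a pair $p$ asks for $r_p\ge1$ edge-disjoint paths. That program has variables $x_e,z_p^1,\dots,z_p^{r_p}\in[0,1]$, non-increasing marginal penalties $\pi_p(j)$ as the costs of the $z_p^j$, and constraints

$$x(\delta(S))+\sum_j z_p^j\ge r_p\quad\text{whenever $S$ separates $p$}.$$

Before any edge is fixed, our proof carries over. In a basic solution with all coordinates below 1/3, each pair has at most one positive $z_p^j$, since two could be traded against each other. Theorem 5 then applies with $\beta=1/3$ and $\rho_p=r_p-\sum_jz_p^j$, and gives the same contradiction. Bought edges can no longer be contracted, however, and the statement is false for residual programs.

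**Proposition 6.** *There is an instance with all $r_p=2$ in which, after a valid first round, the residual program has a unique optimum and all its unfixed coordinates are at most 1/4.*

*Proof.* Take the path $0,1,\dots,7$, with edges of cost 0. Add the chords $02,04,06,17,37,57$, where chord $ij$ costs $j-i$. The pairs are $q=(0,7)$, with marginal penalties $5,4$, and $(1,2),(3,4),(5,6)$, each with marginal penalties $2,2$. Write $u_p=z_p^1+z_p^2$.

Fix the path edges to 1. Cuts containing two path edges are then satisfied, so only the seven cuts $\delta(\{0,\dots,i\})$, $0\le i\le6$, matter. Their constraints are the following, together with three constraints for $q$ on the cuts in the right-hand column:

$$
\begin{aligned}
x_{02}+x_{04}+x_{06}+u_q&\ge1,&\quad x_{02}+x_{04}+x_{06}+x_{17}+u_{12}&\ge1,\\
x_{04}+x_{06}+x_{17}+u_q&\ge1,& x_{04}+x_{06}+x_{17}+x_{37}+u_{34}&\ge1,\\
x_{06}+x_{17}+x_{37}+u_q&\ge1,& x_{06}+x_{17}+x_{37}+x_{57}+u_{56}&\ge1,\\
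x_{17}+x_{37}+x_{57}+u_q&\ge1.
\end{aligned}
$$

Setting all chords and $z_q^2$ to 1/4, and the other penalty variables to 0, gives a feasible point of cost 7.

Adding the seven inequalities shows that every feasible point costs at least $7+z_q^1+u_{12}+u_{34}+u_{56}$. At an optimum, these four terms therefore vanish and all seven inequalities are equalities. Subtracting the equations of consecutive cuts shows that every chord has value $u_q$, and the first equation gives $u_q=1/4$. So the optimum is unique.

Since the path costs nothing, this point is also optimal for the initial program. It is basic there, being the unique optimum on the face where the path variables equal 1. The first round may thus buy exactly the path, after which no unfixed variable reaches 1/3. ∎
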